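# Submodular Minimax Optimization on Graphs: Beating the Factor of Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** In submodular minimax optimization, two players choose disjoint parts of the argument of a submodular function. Mualem, Elenberg, Feldman and Karbasi showed that the maximization player can do as well as in general submodular maximization, which without constraints means a 2-approximation. For cut functions, a lone maximizer does much better by semidefinite programming. We ask whether this advantage survives when an opponent owns some of the vertices, and show that the answer depends on who moves first. For max-min optimization we give a 1.93-approximation on undirected graphs, and a $(2-\delta_0)$-approximation on directed graphs for an absolute constant $\delta_0>0$. The latter breaks the barrier of 2 for every non-negative submodular function that is given as a minimum cut with auxiliary vertices. The opponent does have a cost, since beating $6/5$ is NP-hard. For min-max optimization on undirected graphs, the trivial ratio of 2 is optimal under the Unique Games Conjecture.

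## 1 Introduction

Graph cuts are the standard example of submodular functions, and they are easier to optimize than general ones. The best ratio for unconstrained maximization of a non-negative submodular function given by a value oracle is 2 [4, 10], whereas Max-Cut can be approximated within 1.139 [11].

Mualem et al. [19] studied a game in which a minimization player and a maximization player each control part of the ground set of a submodular function $f$. They observed that the payoff of the maximizer against a best response is again submodular, so general maximization algorithms apply to it. This reduction forgets any further structure of $f$. When $f$ is a cut function, the new objective need not be one, and the ratio obtained is only 2.

This leads to our question: *are cut functions still easier than general submodular functions in the presence of an opponent?* By max-flow min-cut duality, the max-min version has a simple reading. We must split the terminals of a network into senders and receivers so as to maximize the throughput. Max-Cut is the case in which every vertex is a terminal. We know of no earlier study of this problem, and of no earlier ratio below 2, even for undirected graphs.

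We show that the graph helps the maximization player, although less than it does in Max-Cut, and that the minimization player cannot get below 2.

### 1.1 Our theoretical contribution

The input is a graph with non-negative rational capacities on a vertex set $\mathcal N=\mathcal N_1\,\dot\cup\,\mathcal N_2$. Its cut function $f(Z)$ is the total capacity of the arcs leaving $Z$, or, for an undirected graph, of the edges with exactly one end in $Z$. This function is jointly submodular in the terminology of [19]. The minimization player picks $X\subseteq\mathcal N_1$, and the maximization player picks $Y\subseteq\mathcal N_2$. We call the elements of $\mathcal N_2$ *terminals*, and write

$$g(Y)\triangleq\min_{X\subseteq\mathcal N_1}f(X\,\dot\cup\,Y),\qquad \tau\triangleq\max_{Y\subseteq\mathcal N_2}g(Y).$$

The function $g$ is submodular [19], vanishes on $\varnothing$ and $\mathcal N_2$, and can be evaluated by one maximum flow computation. Throughout, $O$ is a set with $g(O)=\tau$, and $R$ is a uniformly random subset of $\mathcal N_2$.

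As in [19], an approximation algorithm must output both a set for the outer player and an estimate of the optimal value, and must succeed with probability at least $2/3$. Table 1 lists our results.

**Table 1:** Our results. Both players are unconstrained.

| Expression | Objective | Result proved |
|---|---|---|
| $\max_Y\min_X f$ | undirected cut | 1.93-approximation (Thm 2.1) |
| $\max_Y\min_X f$ | directed cut | $(2-\delta_0)$-approximation (Thm 2.2) |
| $\max_Y\min_X f$ | non-negative, quadratic and submodular | $(2-\delta_1)$-approximation (Cor 2.3) |
| $\max_Y\min_X f$ | undirected cut | NP-hard within $6/5-\varepsilon$ (Thm 2.4) |
| $\min_X\max_Y f$ | undirected cut | 2 is optimal, assuming Unique Games (Thm 3.1) |

The hard instance of Feige et al. [10] explains our approach. Its objective dominates the cut function of a complete graph and equals it on almost all sets, yet has nearly twice its maximum. We prove that a network cannot hide value in this way from a cut function that is *routed* in it. If the two functions are close on average, then they are close on every set. Hence, either a simple algorithm already beats 2, or the instance is essentially one of Max-Cut.

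### 1.2 Related work

**Submodular maximization.** The double greedy algorithm of Buchbinder et al. [4] attains the ratio 2, and can be derandomized [3]. This ratio is optimal for value oracles [10] and for general succinct representations [9]. Weaker hardness results are known for sums of small submodular terms [2, 10], including NP-hardness of $6/5-\varepsilon$ in the symmetric case [10]. Theorem 2.4 obtains the same constant from undirected graphs alone.

**Graph-representable functions.** Many submodular functions can be written as the minimum of a quadratic submodular polynomial over auxiliary variables. Examples include coverage functions, facility location functions, hypergraph cuts, cubic submodular polynomials, and sums of these with linear functions. This class has been studied mainly for minimization. Živný et al. [23] separated it from the class of all submodular functions by an inequality on five sets. That inequality has the form of Ingleton's inequality [14], and we put it to algorithmic use.

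**Multiflows and vertex sparsifiers.** One might hope to replace $g$ by the cut function of a graph on the terminals. In general, this loses an unbounded multiplicative factor, as Makarychev and Makarychev [17] showed through a connection with Lipschitz extension. Our Proposition 2.5 is an additive substitute, and its proof is also an extension argument. We find the graph on the terminals using the multiflow theorem of Lovász [16] and Cherkassky [7].

## 2 Results for max min optimization

We start with the two algorithmic results.

**Theorem 2.1.** *If $f$ is the cut function of an undirected graph, then $\max_Y\min_X f(X\,\dot\cup\,Y)$ has a polynomial time 1.93-approximation algorithm.*

**Theorem 2.2.** *There is an absolute constant $\delta_0>0$ such that, if $f$ is the cut function of a directed graph, then $\max_Y\min_X f(X\,\dot\cup\,Y)$ has a polynomial time $(2-\delta_0)$-approximation algorithm.*

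Both algorithms pack paths between terminals and solve Max-Cut on their endpoints. An undirected graph always has a large enough packing. A directed graph might not, but we show that it does whenever double greedy fails to beat 2.

**Corollary 2.3.** *There is an absolute constant $\delta_1>0$ such that the same expression has a polynomial time $(2-\delta_1)$-approximation algorithm whenever $f$ is a non-negative submodular function given as a quadratic polynomial. In other words, every non-negative graph-representable function can be maximized within $2-\delta_1$, given its representation.*

The next theorem shows that the opponent makes the problem strictly harder than Max-Cut, unless $P=NP$.

**Theorem 2.4.** *For every constant $\varepsilon>0$, it is NP-hard to approximate $\max_Y\min_X f(X\,\dot\cup\,Y)$ within $6/5-\varepsilon$. This holds for undirected bipartite multigraphs with sides $\mathcal N_1$ and $\mathcal N_2$ in which every vertex of $\mathcal N_1$ has degree 4.*

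### 2.1 Proofs of Theorems 2.1 and 2.2 and Corollary 2.3

For a path $P$, let $\chi_P(Z)$ be the number of its edges with exactly one end in $Z$, ignoring directions. A *path representation* of $f$ is an identity

$$f(Z)=\ell(Z\cap\mathcal N_2)+\sum_P w_P\,\chi_P(Z)+r(Z)\qquad\forall\,Z\subseteq\mathcal N.\tag{1}$$

Here $\ell$ is a linear function with $\ell(\mathcal N_2)=0$, each $P$ joins two distinct terminals and has weight $w_P\ge0$, and $r$ is the cut function of a directed graph with non-negative capacities. The representation is *undirected* if $\ell=0$ and $r$ is an undirected cut function. Its *weight* is $W\triangleq\sum_Pw_P$, and its *surrogate* is

$$Q(Y)\triangleq\ell(Y)+\sum_Pw_P\cdot\mathbf 1[Y\text{ contains exactly one end of }P].$$

Clearly, $Q\le g$ and $\mathbb E[Q(R)]=W/2$. The average gap between the two functions is therefore $\eta\triangleq\mathbb E[g(R)]-W/2$.

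The theorems rest on two propositions, proved in Sections 2.2 and 2.3.

**Proposition 2.5.** *For every path representation and every $Y\subseteq\mathcal N_2$, we have $g(Y)-Q(Y)\le544\eta$. If the representation is undirected, then $g(Y)-Q(Y)\le20\eta$.*

**Proposition 2.6.** *Given a directed graph, one can compute in polynomial time a path representation with the following property for every $\delta>0$. If double greedy, run on $g$ in a random order, has expected value at most $(1/2+\delta)\tau$, then $W\ge(1-O(\delta^{1/16}))\tau$. The hidden constant is absolute.*

A *multiflow* in an undirected graph is a non-negative weighting of paths between distinct terminals that respects the capacities. A maximum multiflow can be found by linear programming. It gives an undirected representation in which $r$ consists of the unused capacities.

> **Algorithm 1: Best of Three**
> 1. Let $Y_1$ be a uniformly random subset of $\mathcal N_2$.
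> 2. Let $Y_2$ be the output of double greedy (Algorithm 2) on $g$.
> 3. Compute a path representation, from a maximum multiflow if the graph is undirected, and by Proposition 2.6 otherwise.
> 4. Let $Y_3$ be the output of the Goemans–Williamson algorithm on $Q$.
> 5. Return the set $Y_i$ with the largest $g(Y_i)$, together with this value.

Line 4 treats $Q$ as a cut function with signed weights. Each path becomes an edge between its ends. Each terminal $a$ is joined with weight $\ell(\{a\})$ to a new vertex, and $Y$ is the side not containing that vertex.

Let $-m$ be the sum of the negative weights. The guarantee of [11] for signed weights is $\mathbb E[Q(Y_3)]+m\ge0.878(\max Q+m)$. Since $\ell(\mathcal N_2)=0$, the terminals with positive coefficients form a set with $Q\ge m$. Hence,

$$\mathbb E[g(Y_3)]\ge0.756\max Q,\qquad\text{and}\qquad\mathbb E[g(Y_3)]\ge0.878\max Q\ \text{ if }\ell=0.\tag{2}$$

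It suffices to bound the expected value of Algorithm 1. Indeed, $g\le\tau$, so for any fixed $\varepsilon>0$ the best of a constant number of runs has value at least this expectation minus $\varepsilon\tau$, with probability at least $2/3$.

*Proof of Theorem 2.1.* A maximum flow from $O$ to $\mathcal N_2\setminus O$ yields a multiflow, so $W\ge\tau$. If $\mathbb E[g(Y_1)]\le0.5203\tau$, then $\eta\le0.0203\tau$, and Proposition 2.5 gives $Q(O)\ge0.594\tau$. By (2), $\mathbb E[g(Y_3)]\ge0.521\tau$. Thus, the expected value is always at least $0.5203\tau$, and $1/0.5203<1.93$. ∎

*Proof of Theorem 2.2.* Suppose that $Y_1$ and $Y_2$ both have expected value at most $(1/2+\delta)\tau$. Proposition 2.6 gives $\eta=O(\delta^{1/16})\tau$, and Proposition 2.5 then gives $Q(O)\ge(1-O(\delta^{1/16}))\tau$. For a small enough absolute constant $\delta$, (2) implies $\mathbb E[g(Y_3)]\ge0.7\tau$. For this $\delta$, the expected value is therefore always at least $(1/2+\delta)\tau$. ∎

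*Proof of Corollary 2.3.* Up to an additive constant, a quadratic submodular function is the cut function of a directed graph with two extra vertices: a source that must be in the set, and a sink that must be outside it [12]. Pass to the residual graph of a maximum flow, and add an arc of capacity $\min f\ge0$ from the source to the sink. This makes the constant zero (see also [8]).

Let $g_0$ be the function obtained by giving the source and the sink to the minimization player. Let $Z$, $Z_0$ and $Z_1$ be vertex sets attaining $g_0(Y)$, $g(\varnothing)$ and $g(\mathcal N_2)$. The set $(Z\cup Z_0)\cap Z_1$ is feasible for $g(Y)$. Submodularity and non-negativity of the cut function therefore give

$$g_0\le g\le g_0+B,\qquad\text{where }B\triangleq g(\varnothing)+g(\mathcal N_2).$$

Let $\delta\le1/2$ be the constant of the previous proof. If $B\le\delta\tau/2$, then Algorithm 1 on $g_0$ has expected value at least $(1/2+\delta)(\tau-B)\ge(1/2+\delta/2)\tau$. Otherwise, double greedy on $g$ has expected value at least $\tau/2+B/4\ge(1/2+\delta/8)\tau$, by (7) below. We run both. ∎

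### 2.2 Proof of Proposition 2.5

The plan is to build a response to $Y$ out of the optimal responses to random sets. By adding isolated terminals, we may assume that $Y$ and $\mathcal N_2\setminus Y$ each contain at least two terminals.

Let $Z_R$ be a vertex set with $Z_R\cap\mathcal N_2=R$ and $f(Z_R)=g(R)$. Let $h_v$ be the indicator of $v\in Z_R$. The indicators of the terminals are independent fair bits. Define the pseudometric

$$d(u,v)\triangleq2\Pr[h_u\ne h_v].$$

Distinct terminals are at distance 1, so each path $P$ has $d$-length $1+\sigma_P$ for some $\sigma_P\ge0$. Taking expectations in (1) yields

$$2\eta=\sum_Pw_P\,\sigma_P+2\,\mathbb E[r(Z_R)].\tag{3}$$

**Undirected representations.** Consider a vertex $v$ and four distinct terminals $a_1,\dots,a_4$. If $k$ of these terminals are in $R$, then $h_v$ disagrees with at least $\min\{k,4-k\}$ of them. This number has expectation $5/4$, and hence

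$$\sum_{i=1}^4d(v,a_i)\ge\frac52.\tag{4}$$

View each edge $uv$ as a segment of length $d(u,v)$, and extend the distances to the terminals linearly along it. These distances are 1-Lipschitz, and (4) holds at every point.

Let $d_1(v)\le d_2(v)$ be the two smallest distances from $v$ to terminals of $Y$. Both are 1-Lipschitz and piecewise linear. Define

$$\pi\triangleq d_1+d_2-1\ge0,\qquad\theta\triangleq\big(\max\{0,1-2\pi\}\big)^2.$$

On $Y$ we have $\pi=0$ and $\theta=1$. On the other terminals, $\pi=1$ and $\theta=0$. Also, $\theta$ is a non-increasing 4-Lipschitz function of $\pi$.

**Lemma 2.7.** *The total variation of $\theta$ along a path $P$ is at most $1+8\sigma_P$ if exactly one end of $P$ is in $Y$, at most $8\sigma_P$ if both are, and at most $12\sigma_P$ if neither is.*

*Proof.* Write $\sigma=\sigma_P$, and parametrize $P$ by length.

*One end in $Y$.* Start from that end. We have $-\pi'\le1-d_1'$. The right side is non-negative, and it integrates to $\sigma$ because $d_1$ goes from 0 to 1. So the total decrease of $\pi$ is at most $\sigma$, and the total increase of $\theta$ is at most $4\sigma$. As $\theta$ goes from 1 to 0, its variation is at most $1+8\sigma$.

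*Both ends in $Y$.* We have $|\pi'|+|(d_2-d_1)'|\le2$. The function $d_2-d_1$ equals 1 at both ends. It vanishes somewhere between them, because the nearest terminal of $Y$ changes. Thus, the variation of $\pi$ is at most $2(1+\sigma)-2=2\sigma$, and that of $\theta$ is at most $8\sigma$.

*No end in $Y$.* The distances from a point of $P$ to its two ends sum to at most $1+\sigma$, so (4) gives $\pi\ge1/2-\sigma$ along $P$. If $\pi\ge1/2$ along $P$, then $\theta$ vanishes there. Otherwise, the minimum of $\pi$ is $1/2-s$ for some $0<s\le\min\{\sigma,1/2\}$.

The function $\pi$ crosses each level between $1/2-s$ and 1 at least twice. Two crossings of each such level account for $1+2s$ of its variation, and for $8s^2$ of the variation of $\theta$. The remaining variation of $\pi$ is at most $2(1+\sigma)-(1+2s)$, and $|d\theta/d\pi|\le8s$ along $P$. Hence, the variation of $\theta$ is at most

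$$8s^2+8s(1+2\sigma-2s)=8s(1+2\sigma-s).$$

This bound increases with $s$ on $[0,1/2]$. It is therefore at most $8\sigma(1+\sigma)\le12\sigma$ when $\sigma\le1/2$, and at most $2+8\sigma\le12\sigma$ otherwise. ∎

Let $Z=\{v\in\mathcal N:\theta(v)>\lambda\}$ for a uniform $\lambda\in(0,1)$. Then $Z\cap\mathcal N_2=Y$, so $g(Y)\le\mathbb E[f(Z)]$. An edge $uv$ is cut with probability $|\theta(u)-\theta(v)|\le8d(u,v)$. Combining (1), (3) and Lemma 2.7,

$$g(Y)-Q(Y)\le16\eta+4\sum_{P\text{ with no end in }Y}w_P\,\sigma_P.$$

Both $g$ and $Q$ are symmetric, so we may average this inequality with the one for $\mathcal N_2\setminus Y$. The two sums involve disjoint sets of paths, and by (3) they total at most $2\eta$. This gives $g(Y)-Q(Y)\le20\eta$.

**General representations.** Now $r$ may contain a heavy arc $uv$ with $h_u\le h_v$ always, so the potential must be monotone in $h$. We redefine

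$$\pi(v)\triangleq\min_{\substack{c,c'\in Y\\ c\ne c'}}\Pr[h_v=0,\ h_c=h_{c'}=1].$$

This is 0 on $Y$ and $1/8$ on the other terminals. Let $Z=\{v:\pi(v)<\lambda\}$ for a uniform $\lambda\in(1/64,3/64)$. Again, $Z\cap\mathcal N_2=Y$. If the pair $c,c'$ attains $\pi(u)$, then for every $v$,

$$\Pr[u\in Z,\ v\notin Z]\le32\max\{0,\pi(v)-\pi(u)\}\le32\Pr[h_u>h_v,\ h_c=h_{c'}=1].\tag{5}$$

In particular, $\mathbb E[r(Z)]\le32\,\mathbb E[r(Z_R)]$. By (1) and (3), the next lemma completes the proof of Proposition 2.5.

**Lemma 2.8.** *Every path $P$ obeys $\mathbb E[\chi_P(Z)]\le\mathbf 1[Y\text{ contains exactly one end of }P]+272\sigma_P$.*

*Proof.* Write $\sigma=\sigma_P$. By (5), $\mathbb E[\chi_P(Z)]\le16(1+\sigma)$, which suffices if $\sigma\ge1/16$. So assume $\sigma<1/16$, and let $a$ and $b$ be the ends of $P$.

The *excess* $\chi_P(Z_R)-|h_a-h_b|$ is non-negative and has expectation $\sigma/2$. It is at least 2 whenever $h_a=h_b\ne h_v$ for a vertex $v$ of $P$. Thus,

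$$\Pr[h_a=h_b\ne h_v]\le\sigma/4<1/64\qquad\forall\,v\in P.\tag{6}$$

If $a,b\in Y$, then (6) gives $\pi<1/64$ along $P$, and so $\chi_P(Z)=0$.

Next, let $\{c,c'\}$ be a pair of terminals disjoint from $\{a,b\}$. The event that $h_c=h_{c'}=1$ and $h_a=h_b=0$ has probability $1/16$. By (6), every $v\in P$ has $\Pr[h_v=0,\ h_c=h_{c'}=1]>3/64$. If $a,b\notin Y$, this applies to all pairs in $Y$, and again $\chi_P(Z)=0$.

Finally, suppose $a\in Y$ and $b\notin Y$, and walk from $b$ to $a$. Then $\chi_P(Z)$ is one plus twice the number of steps leaving $Z$. A step $uv$ can leave $Z$ only if $\pi(u)<3/64$. In that case the pair attaining $\pi(u)$ contains $a$, by the previous paragraph. By (5), the step leaves $Z$ with probability at most $32\Pr[h_u>h_v,\ h_a=1]$.

When $h_a=1$, the number of steps with $h_u>h_v$ is half the excess. Hence, $\mathbb E[\chi_P(Z)]\le1+64\cdot\sigma/4=1+16\sigma$. ∎

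### 2.3 Proof of Proposition 2.6

We first construct the representation. We use the Lovász–Cherkassky theorem [7, 16]: in an undirected capacitated multigraph, the maximum weight of a multiflow is $\frac12\sum_a\lambda(a)$, where $\lambda(a)$ is the minimum capacity of a cut separating the terminal $a$ from all other terminals.

**Lemma 2.9.** *One can compute in polynomial time a path representation such that $W\ge\mathbb E[g(Y)]$ for every random set $Y$ that contains each terminal with probability $1/2$, not necessarily independently.*

*Proof.* Let $c$ be the capacity vector, and let $\partial\psi(v)$ denote the net outflow of an arc vector $\psi$ at $v$. Call $\psi$ a *flow* if $0\le\psi\le c$ and $\partial\psi=0$ on $\mathcal N_1$. Let $H_\psi$ be the underlying undirected multigraph with capacities $\min\{\psi_e,c_e-\psi_e\}$.

We find a flow $\psi$ and a multiflow $w$ in $H_\psi$ that together maximize the weight of $w$. With one commodity per pair of terminals, this is a linear program of polynomial size. For every vertex set $Z$,

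$$f(Z)=\sum_{a\in Z\cap\mathcal N_2}\partial\psi(a)+\sum_{e\text{ leaving }Z}(c_e-\psi_e)+\sum_{e\text{ entering }Z}\psi_e.$$

The load of $w$ on $e$ is at most both $\psi_e$ and $c_e-\psi_e$. Subtracting it from both gives a representation (1), in which $\ell$ is the first sum.

Now let $Y$ be as in the statement. By max-flow min-cut duality, there is a flow $\psi_Y$ with $\sum_{a\in Y}\partial\psi_Y(a)=g(Y)$. Put $\bar\psi=\mathbb E[\psi_Y]$ and $\Delta_a=\mathbb E[\psi_Y\mid a\in Y]-\bar\psi$.

Since $\Pr[a\in Y]=1/2$, we have $\bar\psi-\Delta_a=\mathbb E[\psi_Y\mid a\notin Y]$. Thus, both $\bar\psi\pm\Delta_a$ are flows, so $|\Delta_a|$ respects the capacities of $H_{\bar\psi}$. As $\partial\Delta_a=0$ on $\mathcal N_1$, we get $\partial\Delta_a(a)\le\lambda(a)$, where $\lambda$ refers to $H_{\bar\psi}$. Using $\sum_a\partial\bar\psi(a)=0$,

$$\mathbb E[g(Y)]=\frac12\sum_a\big(\partial\bar\psi(a)+\partial\Delta_a(a)\big)\le\frac12\sum_a\lambda(a)\le W.\qquad∎$$

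It remains to exhibit a valuable distribution with marginals $1/2$. We will do so by showing that sets close to the *complement* of $O$ are nearly optimal. The next lemma is the only property of networks that this requires. It is due to Živný et al. [23], and we include a version of their proof.

**Lemma 2.10.** *Let $S,A,B,C,D$ be disjoint sets of terminals, and abbreviate $g(S\cup A\cup C)$ to $g_{AC}$, and so on. Then*

$$g_C+g_D+g_{AB}+g_{ACD}+g_{BCD}\le g_{AC}+g_{AD}+g_{BC}+g_{BD}+g_{CD}.$$

*Proof.* Define a map $\Phi$ from sets of right-hand subscripts to sets of left-hand subscripts, as follows.

- The empty set and the full set are mapped to the empty set and the full set.
- $\{BC\}$ and $\{BD\}$ are mapped to $\{BCD\}$, and the other singletons to $\{ACD\}$.
- $\{AC,AD\}\mapsto\{ACD,AB\}$ and $\{BC,BD\}\mapsto\{BCD,AB\}$. The other pairs are mapped to $\{ACD,BCD\}$.
- $\{AC,BC,CD\}\mapsto\{ACD,BCD,C\}$ and $\{AD,BD,CD\}\mapsto\{ACD,BCD,D\}$. The other triples are mapped to $\{ACD,BCD,AB\}$.
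- A set of size four is mapped to everything but $D$ if it contains $\{AC,BC,CD\}$, and to everything but $C$ otherwise.

The map preserves both cardinality and inclusion. Therefore,

$$|\Phi(I)\setminus\Phi(J)|\le|\Phi(I)\setminus\Phi(I\cap J)|=|I\setminus J|.$$

Take five vertex sets attaining the right-hand terms, and let $I_v$ list the subscripts of those containing $v$. Form five new sets by placing each $v$ in the sets listed by $\Phi(I_v)$. The terminals of the new sets are exactly those prescribed by the left-hand terms. By the last inequality, each arc leaves at most as many new sets as old ones. ∎

In the rest of this subsection we scale so that $\tau=1$, and assume that double greedy has expected value at most $1/2+\delta$. We may also assume that $\delta$ is below any fixed absolute constant.

Let $G(p,q)$ be the expected value of $g$ on a set containing each element of $O$ with probability $p$ and each other terminal with probability $q$, independently. We use two standard facts about non-negative submodular functions: $G$ is concave in each variable [5], and $G(p,q)\ge p(1-q)\,g(O)=p(1-q)$ [10].

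Algorithm 2 is double greedy with the random order given by arrival times. In a state $L\subseteq U$, define for each $u\in U\setminus L$

$$\alpha_u=g(L+u)-g(L),\qquad\beta_u=g(U-u)-g(U).$$

Submodularity gives $\alpha_u+\beta_u\ge0$. Write $x^+=\max\{x,0\}$, and let $M_u=\alpha_u^++\beta_u^+$ and $D_u=|\alpha_u^+-\beta_u^+|$.

> **Algorithm 2: Double Greedy [4] in Random Order**
> 1. Give each terminal an independent uniform arrival time in $[0,1/2]$. Set $L=\varnothing$ and $U=\mathcal N_2$.
> 2. When $u$ arrives, let $z_u=\alpha_u^+/M_u$, or $z_u=1/2$ if $M_u=0$. With probability $z_u$ add $u$ to $L$, and otherwise remove it from $U$.
> 3. Return $Y_2=L=U$.

Let $L_t$ and $U_t$ be the sets at time $t$. The next lemma says that when this algorithm does badly, it behaves as if its coins were fair.

**Lemma 2.11.** *With each $D_u$ evaluated when $u$ arrives, $\mathbb E[\sum_uD_u]\le4\sqrt\delta$. Moreover, the following hold for every $t\in[0,1/2)$.*

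*(i) $|\mathbb E[g(L_t)-g(U_t)]|\le4\sqrt\delta$.*

*(ii) Let $p,q\in[t,1-t]$. Let $T$ contain each $u\in U_t\setminus L_t$ independently, with probability $\frac{p-t}{1-2t}$ if $u\in O$ and $\frac{q-t}{1-2t}$ otherwise. Then $|\mathbb E[g(L_t\cup T)]-G(p,q)|\le2\sqrt\delta$.*

*Proof.* We follow the analysis of [4], keeping track of its slack. Fractions with denominator $M_u=0$ are read as 0.

When $u$ arrives, the expected increases of $g(L)$ and $g(U)$ are $(\alpha_u^+)^2/M_u$ and $(\beta_u^+)^2/M_u$. By submodularity, the expected decrease of $g((O\cup L)\cap U)$ is at most $\max\{(1-z_u)\alpha_u,\ z_u\beta_u\}\le\alpha_u^+\beta_u^+/M_u$. Summing the two increases minus twice the decrease over all arrivals gives

$$4\,\mathbb E[g(Y_2)]-2\tau-g(\varnothing)-g(\mathcal N_2)\ge\mathbb E\Big[\sum_uD_u^2/M_u\Big].\tag{7}$$

This holds for every submodular $g$, and in our case its left side is at most $4\delta$. The two increases sum to at least $M_u/2$, so $\mathbb E[\sum_uM_u]\le4\,\mathbb E[g(Y_2)]\le4$. The Cauchy–Schwarz inequality now gives $\mathbb E[\sum_uD_u]\le4\sqrt\delta$. Part (i) follows because the two increases differ by $D_u$.

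For part (ii), fix the arrival times and $T$. Consider the hybrid process that follows the algorithm for the first $j$ arrivals and uses fair coins for the remaining arrivals up to time $t$. Consecutive hybrids differ only in the coin of one terminal $u$. Its marginal contribution to the final set lies in $[-\beta_u,\alpha_u]\subseteq[-M_u,M_u]$. Their expected values therefore differ by at most $\mathbb E[|z_u-1/2|\,M_u]=\mathbb E[D_u]/2$.

Sum over $j$, and average over the arrival times and $T$. The hybrid with $j=0$ then has expected value $G(p,q)$, which proves (ii). ∎

Next, define

$$e_t(q)\triangleq2G\big(\tfrac{1+t}2,q\big)-G(t,q)-(1-q).$$

Concavity gives $e_t(q)\ge G(1,q)-(1-q)\ge0$. A small value of $e_t(q)$ means that $G(\cdot,q)$ is nearly linear on $[t,1]$ and ends near $1-q$.

**Lemma 2.12.** *Let $t_1=1/2-\delta^{1/4}$. Then $\int_0^{t_1}e_t(t)\,dt=O(\delta^{1/4})$, and $G(1-t,1-t)\ge2t(1-t)-O(\delta^{1/4})$ for all $t\in[0,t_1]$.*

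*Proof.* Let $\phi(t)=\frac12\mathbb E[g(L_t)+g(U_t)]$. This function starts at 0, is non-decreasing, and ends at a value of at most $1/2+\delta$. By Lemma 2.11, both $G(t,t)$ and $G(1-t,1-t)$ are within $O(\sqrt\delta)$ of $\phi(t)$.

At time $t$, each terminal of $V_t=U_t\setminus L_t$ arrives at rate $2/(1-2t)$. Its arrival increases $g(L)+g(U)$ in expectation by at least $M_u/2\ge\max\{\alpha_u,\beta_u\}-D_u/2$. Evaluating these quantities in the state at time $t$, we get

$$\phi'(t)\ge\frac1{1-2t}\,\mathbb E\Big[\sum_{u\in V_t\cap O}\alpha_u+\sum_{u\in V_t\setminus O}\beta_u\Big]-\zeta(t),\qquad\zeta(t)\triangleq\frac{\mathbb E[\sum_{u\in V_t}D_u]}{2(1-2t)}.$$

By Lemma 2.11, $\int_0^{1/2}\zeta\le\sqrt\delta$.

By submodularity, the first sum is at least twice the expected gain from adding a uniformly random subset of $V_t\cap O$ to $L_t$. Likewise, the second is at least twice the expected gain from removing a uniformly random subset of $V_t\setminus O$ from $U_t$. For $t\le t_1$, Lemma 2.11(ii) thus gives

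$$\phi'(t)\ge\frac{G(\frac12,t)-G(t,t)}{1/2-t}+\frac{G(1-t,\frac12)-G(1-t,1-t)}{1/2-t}-\zeta(t)-O(\delta^{1/4}).$$

By concavity, the two fractions are at least, respectively,

$$\frac{G(\frac{1+t}2,t)-G(t,t)}{(1-t)/2}=1+\frac{e_t(t)-G(t,t)}{1-t}$$

and

$$\frac{G(1-t,0)-G(1-t,1-t)}{1-t}\ge1-\frac{G(1-t,1-t)}{1-t}.$$

Consequently,

$$\phi'(t)+\frac{2\phi(t)}{1-t}\ge2+e_t(t)-\zeta(t)-O(\delta^{1/4}).$$

Multiplying by $(1-t)^{-2}\in[1,4]$ and integrating, we get for all $t\le t_1$ that

$$\phi(t)\ge2t(1-t)+\frac14\int_0^te_x(x)\,dx-O(\delta^{1/4}).$$

The second claim follows because $e_x(x)\ge0$. The first follows by taking $t=t_1$, since $\phi(t_1)\le1/2+\delta$ and $2t_1(1-t_1)=1/2-2\sqrt\delta$. ∎

Lemma 2.12 gives near-linearity of $G(\cdot,q)$ for some small $q$. Lemma 2.10 lets us carry it to $q$ close to 1.

*Proof of Proposition 2.6.* Split $O$ at random into $S$, $A$ and $B$, placing each element independently with probabilities $t$, $\frac{1-t}2$ and $\frac{1-t}2$. Place each other terminal independently in $C$, in $D$ or in neither, with probabilities $q$, $q'$ and $1-q-q'$. Taking expectations in Lemma 2.10,

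$$G(t,q)+G(t,q')+1+2G\big(\tfrac{1+t}2,q+q'\big)\le2G\big(\tfrac{1+t}2,q\big)+2G\big(\tfrac{1+t}2,q'\big)+G(t,q+q').$$

This rearranges to

$$e_t(q+q')\le e_t(q)+e_t(q').\tag{8}$$

Let $\kappa=\delta^{1/16}$. By Lemma 2.12, some $t\in[\kappa/2,\kappa]$ has $e_t(t)=O(\kappa^3)$. Let $q$ be an integer multiple of $t$ in $[1-2\kappa,1-\kappa]$. By (8), $e_t(q)\le e_t(t)/t=O(\kappa^2)$.

Since $q\ge\frac{1+t}2$, the value $G(q,q)$ lies below the secant of $G(\cdot,q)$ through $t$ and $\frac{1+t}2$. Together with Lemma 2.12, this gives

$$2q(1-q)-O(\kappa^4)\le G(q,q)\le\frac{1-q}{1-t}\,G(t,q)+\frac{q-t}{1-t}\,\big(1-q+e_t(q)\big).$$

As $1-q\ge\kappa$, we conclude that

$$G(t,q)\ge2q(1-t)-(q-t)-O(\kappa)=1-O(\kappa).$$

We also have $G(1-t,1-q)\ge(1-t)q=1-O(\kappa)$. The equal mixture of the two product distributions with parameters $(t,q)$ and $(1-t,1-q)$ has all marginals $1/2$. Lemma 2.9 therefore gives $W\ge1-O(\kappa)$. ∎

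### 2.4 Proof of Theorem 2.4

We use a four-query long code test in the style of Håstad's test for set splitting [13], with his Fourier decoding.

A Label Cover instance is a bipartite graph on $(U,V)$, regular on the side $U$, with a map $\pi_{uv}\colon[L]\to[K]$ for each edge. A labeling satisfies $uv$ if $\pi_{uv}$ maps the label of $v$ to the label of $u$. For every $\gamma>0$ there are constants $K$ and $L$ for which it is NP-hard to distinguish satisfiable instances from instances in which at most a $\gamma$ fraction of the edges can be satisfied [1, 21].

Fix a small rational $\varepsilon>0$, and put $\rho=1-2\varepsilon$ and $\gamma=8\varepsilon^2$. The terminals are the pairs $(v,x)\in V\times\{\pm1\}^L$. Consider the following experiment.

1. Pick a uniform $u\in U$ and two independent uniform neighbors $v$ and $v'$.
2. Pick uniform $y\in\{\pm1\}^K$ and $x,x'\in\{\pm1\}^L$. Pick $\mu,\mu'\in\{\pm1\}^L$ with independent coordinates of mean $\rho$.
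3. Output the terminals $(v,x)$, $(v,\,x\cdot\mu\cdot(y\circ\pi_{uv}))$, $(v',x')$ and $(v',\,x'\cdot\mu'\cdot(y\circ\pi_{uv'}))$, where products are coordinatewise.

For each outcome, create a vertex of $\mathcal N_1$ joined to the four terminals by edges whose capacity is the probability of the outcome. If $k$ of the four are in $Y$, the minimization player cuts $\min\{k,4-k\}$ of these edges. Let $\xi_1,\dots,\xi_4\in\{\pm1\}$ indicate their membership in $Y$. Checking the cases $k=0,\dots,4$ shows that

$$g(Y)=\mathbb E\Big[\frac54-\frac14\sum_{i<j}\xi_i\xi_j+\frac14\,\xi_1\xi_2\xi_3\xi_4\Big].\tag{9}$$

**Satisfiable instances.** Fix a satisfying labeling, and put $(v,x)$ in $Y$ when $x$ equals 1 at the label of $v$. The signs are then pairwise uncorrelated, and their product has mean $\rho^2$. Thus, $\tau\ge3/2-\varepsilon$.

**Instances of value at most $\gamma$.** Fix $Y$, and let $A_v(x)\in\{\pm1\}$ indicate whether $(v,x)\in Y$. Let $B_u(y)=\mathbb E[\xi_1\xi_2\mid u,y]$. Expanding $A_v$ in the Fourier basis gives

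$$\hat B_u(T)=\mathbb E_v\Big[\sum_{S:\ \pi^{\oplus}_{uv}(S)=T}\hat A_v(S)^2\rho^{|S|}\Big],$$

where $\pi^\oplus_{uv}(S)$ is the set of labels with an odd number of preimages in $S$. These coefficients are non-negative and sum to at most 1. The terms of (9) are as follows.

- $\mathbb E[\xi_1\xi_2]=\mathbb E[\xi_3\xi_4]=\mathbb E_u[\hat B_u(\varnothing)]$.
- Each of the other four pairs has mean $\mathbb E_u[(\mathbb E_v\hat A_v(\varnothing))^2]\ge0$.
- $\mathbb E[\xi_1\xi_2\xi_3\xi_4]=\mathbb E_u[\sum_T\hat B_u(T)^2]$.

Since $\hat B_u(\varnothing)^2\le\hat B_u(\varnothing)$, we get $g(Y)\le5/4+\Gamma/4$, where $\Gamma=\mathbb E_u[\sum_{T\ne\varnothing}\hat B_u(T)^2]$.

To bound $\Gamma$, label $v$ by a uniform element of a set $S$ drawn with probability $\hat A_v(S)^2$. Label $u$ by an element of a set $T$ drawn with probability $\hat B_u(T)$. Use an arbitrary label if no set, or the empty set, is drawn.

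When $T=\pi_{uv}^\oplus(S)\ne\varnothing$, the edge $uv$ is satisfied with probability at least $1/|S|\ge2\varepsilon\rho^{|S|}$. The expected fraction of satisfied edges is thus at least $2\varepsilon\Gamma$. Hence, $\Gamma\le4\varepsilon$ and $\tau\le5/4+\varepsilon$.

The ratio between the two cases tends to $6/5$ as $\varepsilon\to0$. ∎

## 3 Results for min max optimization

When the minimization player moves first, the graph does not help to get below 2.

**Theorem 3.1.** *If $f$ is the cut function of an undirected graph, then $X=\varnothing$ is a 2-approximation for $\min_X\max_Yf(X\,\dot\cup\,Y)$. Assuming the Unique Games Conjecture, there is no polynomial time $(2-\varepsilon)$-approximation algorithm for any constant $\varepsilon>0$, unless $NP\subseteq BPP$.*

The lower bound uses the requirement that an algorithm outputs a set. It holds even when $\mathcal N_2$ is an independent set, so that the inner maximization is trivial.

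The conjecture enters only through the following consequence of [15, 18]. For every small enough rational constant $\beta>0$, given a graph of total weight 1, it is NP-hard to distinguish the case in which some cut leaves weight at most $\beta$ uncut from the case in which every cut leaves at least $\sqrt\beta/3$ uncut. A recent preprint [20] gives an unconditional proof of this gap, which removes the conjecture from Theorem 3.1.

Our reduction uses the recursive partitioning scheme of Trevisan [22]. It is close in spirit to the hardness of Multicut and Sparsest Cut [6].

### 3.1 Proof of Theorem 3.1

Let $C$ be the total capacity of the edges touching $\mathcal N_2$. Against any $X$, a random $Y$ cuts half of this capacity in expectation. Against $X=\varnothing$, no other edge can be cut. Hence, the set $\varnothing$ and the value $C$ form a 2-approximation.

Now suppose that a $(2-\varepsilon)$-approximation algorithm exists. Let $H$ be a graph of total weight 1 with a cut that leaves at most $\beta$ uncut. Write $\operatorname{vol}(S)$ for the total weighted degree of $S$ in $H$. We assign sides to the vertices of $H$ in rounds.

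In a round, let $V$ be the set of unassigned vertices, and put $\nu=\operatorname{vol}(V)$ and $M=\varepsilon\nu/(8\beta)$. Construct the following instance.

- For each $v\in V$, there are two vertices $v^+,v^-\in\mathcal N_1$. There is also a terminal joined to both by edges of capacity $\operatorname{vol}(\{v\})$.
- For each edge $uv$ of weight $w$ inside $V$, there are edges $u^+v^-$ and $u^-v^+$ of capacity $Mw$.

Given $X$, let $S_X$ be the set of $v\in V$ with exactly one copy in $X$. Let $f_1(X)$ be the capacity of the edges inside $\mathcal N_1$ cut by $X$. Then

$$\max_Yf(X\,\dot\cup\,Y)=f_1(X)+2\nu-\operatorname{vol}(S_X).$$

Choosing $v^+$ on one side of the good cut and $v^-$ on the other gives value at most $2M\beta+\nu=(1+\varepsilon/4)\nu$. The algorithm therefore returns a set $X$ of value at most $(2-\varepsilon/2)\nu$. This implies $\operatorname{vol}(S_X)\ge\varepsilon\nu/2$ and $f_1(X)\le\nu$.

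Assign each $v\in S_X$ a side according to which of its copies is in $X$. Every uncut edge inside $S_X$, and every edge between $S_X$ and $V\setminus S_X$, has a copy cut by $X$. The total weight of these edges is thus at most $\nu/M=8\beta/\varepsilon$.

After $O(\varepsilon^{-1}\log(1/\beta))$ rounds we have $\nu\le\beta$, and we assign the remaining vertices arbitrarily. The uncut weight is $O(\varepsilon^{-2}\beta\log(1/\beta))$, which is below $\sqrt\beta/3$ for small $\beta$. The number of rounds is constant, so all calls succeed with constant probability. Repeating the procedure and checking the resulting cuts solves the gap problem in randomized polynomial time. ∎

## 4 Conclusion and future work

Cut functions remain easier than general submodular functions for a maximization player who faces an opponent. The same is true for every non-negative submodular function given by a graph representation. For the minimization player on undirected graphs, the trivial ratio of 2 is optimal under the assumptions of Theorem 3.1.

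We have not determined the exact max-min ratio. For undirected graphs it lies between $6/5$ and 1.93. For directed graphs, the constant $\delta_0$ given by our proof is extremely small, and we have not tried to optimize it. It would also be interesting to know whether graph structure helps under the cardinality constraints used in the applications of [19], and whether 2 can be beaten when $f$ is a sum of submodular terms of any fixed arity. Lemma 2.10 already fails for terms of arity four [23], so the latter question needs a different argument.
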